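# Lower bounds for approximating the Earth Mover's Distance between simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Kreveld, Staals, Vaxman and Vermeulen approximate the Earth Mover's Distance between two sets of simplices in $\mathbb R^d$. Their guarantee has an additive term, and their running time is exponential in $d$ and depends on the longest edge length $\Delta$. We show limits on improving this.

When $d$ is part of the input, the problem is hard already for a single simplex $P$ of volume one and its reflection $-P$. For every fixed $\varepsilon>0$, it is NP-hard to distinguish a distance of at most $1$ from a distance of at least $\Delta^{1-\varepsilon}$. Under the Exponential Time Hypothesis, even a very coarse estimate cannot be found in time subexponential in $d$ and polynomial in the input length. For two simplices of aspect ratio at most $\kappa$, matching the vertices gives a $d^{O(1)}\kappa$-approximation, and we show that a factor $d^{O(1)}\kappa^{1-\varepsilon}$ is NP-hard.

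For fixed $d\ge2$, we construct two sets of $n$ possibly overlapping simplices for which every transport plan within a constant factor and an additive term $\alpha$ of optimal has $\Omega(\min(n,\Delta/\alpha)^d)$ pieces. Here a piece either moves one convex body to another or is a product measure. An algorithm that lists such pieces therefore needs $\Omega(n^d)$ time to avoid either the additive term or the dependence on $\Delta$.

## 1 Introduction

The earth mover's distance (EMD) between two distributions $\mu$ and $\nu$ of unit mass is
$$d_e(\mu,\nu)=\min_\eta\int|x-y|\,d\eta(x,y),$$
where $\eta$ ranges over the transport plans, that is, the measures with marginals $\mu$ and $\nu$.

Van Kreveld et al. [10] study this distance for mass spread uniformly over geometric objects. For two sets of simplices of total volume one, they construct a plan whose cost is within a factor $1+\varepsilon$ of optimal, up to an additive term. Their running time contains a factor $\Delta^d$, where $\Delta$ is the longest edge length. They ask whether the additive term or the dependence on $\Delta$ can be avoided.

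In this paper we give lower bounds for both. They are summarised in Table 1.

Our main result concerns the value of the distance when $d$ is part of the input. The smallest case, one simplex against one simplex, is already as hard as it can be in terms of $\Delta$. Replacing each simplex by a vertex gives an additive error of $2\Delta$, and we show that an error of $\Delta^{1-\varepsilon}$ is NP-hard to achieve (Section 4). Likewise, no polynomial-time algorithm is substantially better, in terms of the aspect ratio, than matching the vertices, unless P = NP (Section 5). To our knowledge, these are the first inapproximability results for the EMD between two convex bodies.

The reduction uses very flat simplices. Such a simplex is close to its projection, whose mass distribution is a multivariate spline. The smoother this spline is, the less it changes when we perturb a few vertices in a way that preserves their low moments. Its smoothness depends on how many vertices lie on a common hyperplane, and this can encode a covering problem.

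Our second result is unconditional and concerns the size of the plan in fixed dimension (Section 6). It applies to plans of the kind built in [10], and to plans that are affine on convex cells. It also shows that the running time stated in [10] for two sets of simplices needs a correction when $d\ge3$.

| Objects | Guarantee | Result |
|---|---|---|
| Two simplices of volume one, $d$ in the input | additive term $\Delta^{1-\varepsilon}$ | NP-hard |
| Two simplices of volume one, $d$ in the input | factor and additive term $2^{L^{1-\varepsilon}}$ | no $2^{o(d)}L^{O(1)}$ time under ETH |
| Two simplices, $d$ in the input | factor $d^{O(1)}\kappa$ | polynomial time |
| Two simplices, $d$ in the input | factor $d^{O(1)}\kappa^{1-\varepsilon}$ | NP-hard |
| Two sets of $n$ simplices, overlaps allowed, fixed $d\ge2$ | constant factor, additive term $\alpha$ | $\Omega(\min(n,\Delta/\alpha)^d)$ convex or product pieces |

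*Table 1: Our results. $L$ is the input length in bits, $\kappa$ is the aspect ratio, and $\varepsilon>0$ is any constant.*

## 2 Related work

When one side is a set of points, Agarwal et al. [1] improve on [10]. In fixed dimension they obtain a $(1+\varepsilon)$-approximation with a near-linear number of queries for the mass in a box, and without dependence on $\Delta$. Their result does not cover two continuous distributions.

The closest lower bound is by Taşkesen et al. [13]. They prove that the transport cost between a hypercube and two weighted points is #P-hard to compute. A similar result holds for a product distribution on the vertices of a cube [14]. These reductions need exponentially high accuracy, and so leave a constant-factor approximation open. Rohatgi [12] gives conditional polynomial lower bounds for point sets in high dimension. Altschuler and Boix-Adserà [2] prove that Wasserstein barycentres of many distributions are NP-hard to compute.

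Several of our tools are known.

- The derivative formula for simplex splines, and the relation between their smoothness and knots on a hyperplane, are classical; see Micchelli [11]. For the moment formula, see Baldoni et al. [5].
- Chebyshev nodes are a standard source of point sets with equal moments; see e.g. Kong and Valiant [9].
- Arora et al. [4] encode covering problems as systems of linear equations, much as we do.
- Anderson et al. [3] recover the vertices of a simplex from its third moments. Section 5 is based on this idea.
- Section 6 bounds the EMD by a vector field, following Beckmann [6].

## 3 Preliminaries

We identify a simplex with the uniform probability distribution on it. A set of simplices of total volume one stands for the sum of their volume measures, so masses add up where simplices overlap. The *aspect ratio* $\kappa$ of a simplex is its longest edge length divided by its smallest height. An *$F$-approximation* is a number between $d_e$ and $Fd_e$. In Sections 4 and 5, coordinates are rational and given in binary.

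By Kantorovich–Rubinstein duality [15], $d_e(\mu,\nu)$ is the supremum of $\int\varphi\,d(\mu-\nu)$ over all 1-Lipschitz functions $\varphi$. Our measures have compact support, so smooth $\varphi$ suffice.

Let $X=(x_1,\dots,x_N)$ be a list of points, called *knots*, with repetitions allowed. Let $\mu_X$ be the distribution of $\sum\lambda_ix_i$, where $\lambda$ is uniform on $\{\lambda\ge0:\sum\lambda_i=1\}$. If the knots are the vertices of a simplex, then $\mu_X$ is uniform on that simplex. Using the same $\lambda$ for two lists gives
$$d_e(\mu_X,\mu_{X'})\le\frac1N\sum_i|x_i-x_i'|.\tag{1}$$

For a linear form $\ell$, define $G_X(z)=\prod_i(1-z\ell(x_i))^{-1}$. The Dirichlet integral gives $\mathbb E\prod\lambda_i^{j_i}=(N-1)!\prod j_i!\,/\,(N-1+\sum j_i)!$. By the multinomial theorem,
$$\int\ell^j\,d\mu_X=\frac{j!\,(N-1)!}{(N-1+j)!}\,[z^j]G_X(z),\tag{2}$$
where $[z^j]$ extracts a coefficient. Summing the binomial series, we get
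$$\int(1-z\ell)^{-N}d\mu_X=G_X(z)\tag{3}$$
for small $z$. By analytic continuation, (3) holds throughout the upper half-plane.

We write $I_X(\varphi)=\frac1{(N-1)!}\int\varphi\,d\mu_X$, and $D_w$ for the derivative along the vector $w$. Commas in subscripts denote concatenation of lists.

**Lemma 1.** *Let $a_1,\dots,a_k$ and $b_1,\dots,b_k$ be real numbers with $\prod(1-b_jz)-\prod(1-a_jz)=\gamma z^k$. For a vector $w$, let $A=(a_jw)_j$ and $B=(b_jw)_j$. Then for every list $Y$ and every smooth $\varphi$,*
$$I_{Y,A}(\varphi)-I_{Y,B}(\varphi)=\gamma\,I_{Y,A,B}(D_w^k\varphi).$$

*Proof.* Powers of linear forms span the polynomials, and polynomials are $C^k$-dense on compact sets. So we may take $\varphi=\ell^j$. The hypothesis gives
$$G_{Y,A}-G_{Y,B}=\gamma\,\ell(w)^kz^k\,G_{Y,A,B}.$$
If $j<k$, both sides of the claim vanish. Otherwise $D_w^k\ell^j=\frac{j!}{(j-k)!}\ell(w)^k\ell^{j-k}$. With $N=|Y|+k$, equation (2) shows that both sides equal
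$$\gamma\,\ell(w)^k\frac{j!}{(N-1+j)!}\,[z^{j-k}]G_{Y,A,B}.\qquad\square$$

We use two cases. The first is $k=1$, $a_1=1$, $b_1=0$, which gives Micchelli's formula
$$I_{Y,w,0}(D_w\varphi)=I_{Y,w}(\varphi)-I_{Y,0}(\varphi).\tag{4}$$

In the second, $k$ is odd, $a_j=\cos(2\pi j/k)$ and $b_j=-a_j$. The Chebyshev polynomial $T_k$ is odd and satisfies $T_k(x)-1=2^{k-1}\prod(x-a_j)$. Hence $T_k(x)+1=2^{k-1}\prod(x+a_j)$, and so
$$\prod_j(1+a_jz)-\prod_j(1-a_jz)=2^{2-k}z^k.\tag{5}$$

## 4 One simplex to its reflection

We reduce from the following problem. We are given a nonempty set $U$, subsets $F_1,\dots,F_q$ with union $U$, and integers $1\le K<K'$. In a *yes-instance*, at most $K$ of the subsets partition $U$. In a *no-instance*, $U$ cannot be covered by fewer than $K'$ of them. For every fixed integer $g\ge2$, it is NP-hard to distinguish the two cases when $K'=gK$ and $K\le q$. This is due to Bellare et al. [7], in the form stated by Arora et al. [4].

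We first construct a list of knots in $\mathbb R^r$, and then lift it to a simplex in $\mathbb R^d$. Set
$$r=q+1,\qquad k=2K'+1,\qquad N=2(|U|+q+k),\qquad d=N-1.$$
For an integer $H\ge N^N$ to be chosen later, let $s=rH^k$ and $t=H^{k-1}$.

Let $e_0,\dots,e_q$ be the standard basis of $\mathbb R^r$. Let $V$ be the list consisting of $e_1,\dots,e_q$ and, for each $u\in U$, the vector
$$v_u=\sum_{j:\,u\in F_j}e_j-e_0.$$
Our list $X$ of $N$ knots is the concatenation of two lists:

- $Y$ contains $sv$ and $-sv$ for every $v\in V$, and $k$ copies of the origin.
- $A$ contains $t\cos(2\pi j/k)\,e_0$ for $j=1,\dots,k$.

Up to order we have $Y=-Y$, so $-X$ is obtained from $X$ by replacing $A$ with $-A$.

To lift $X$, fix some $u_0\in U$. Call one copy of the origin and the knots $se_1,\dots,se_q,sv_{u_0}$ the *base knots*. Give each of the other $d-r$ knots a new coordinate of its own. In that coordinate the knot has value $1/8$ and all other knots have value zero. The only exception is the last new coordinate, where we use a rational value $\omega\in(0,1/8]$. Finally, move each knot of $A$ by at most $1/8$ along $e_0$, so that its coordinate becomes a multiple of $1/8$.

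Let $P$ be the convex hull of the resulting $d+1$ points. It can be computed in time polynomial in $N$, $\log H$ and the length of $\omega$.

**Lemma 2.** *$P$ is a $d$-dimensional simplex with $H^k\le\Delta\le H^{k+1}$, and*
$$|d_e(P,-P)-d_e(\mu_X,\mu_{-X})|\le\tfrac12.$$
*For $\omega=8^{d-r-1}d!/s^r$ its volume is one. For $\omega=1/8$ and sufficiently large $N$, its aspect ratio is at most $H^{k+2}$.*

*Proof.* Each vertex is within distance $1/4$ of its knot, so (1) gives the comparison of the distances. The origin and $se_1$ are vertices, and all knots have norm at most $s\sqrt r$. This gives the bounds on $\Delta$.

The matrix $B$ with columns $e_1,\dots,e_q,v_{u_0}$ has determinant $\pm1$. The matrix of all nonzero vertices is block triangular, so the volume of $P$ is $s^r8^{-(d-r-1)}\omega/d!$. The stated value of $\omega$ is at most $1/8$, because $s^r\ge N^{2N}\ge8^dd!$.

Now let $\omega=1/8$, and consider a point $(x,y)\in\mathbb R^r\times\mathbb R^{d-r}$. Its barycentric coordinate for the $i$th non-base vertex is $8y_i$. If $w_i$ is the projection of that vertex to $\mathbb R^r$, then the coordinates for the nonzero base vertices are $s^{-1}B^{-1}(x-\sum8y_iw_i)$. The remaining coordinate is one minus the sum of the others.

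The entries of $B^{-1}$ lie in $\{0,\pm1\}$, and $|w_i|\le s\sqrt r$. So all barycentric coordinates have gradients of norm $N^{O(1)}\le H$. The heights of $P$ are the reciprocals of these norms, which gives $\kappa\le H\Delta$. $\square$

We now bound the distance in a no-instance. By Lemma 1, the difference between $\mu_X$ and $\mu_{-X}$ acts on a test function through its $k$th derivative. We remove all but one of these derivatives using (4). Each removal uses up one knot, and we can continue as long as $e_0$ is spanned by the remaining knots of $Y$.

**Lemma 3.** *In a no-instance, $d_e(P,-P)\le1$.*

*Proof.* Let $\varphi$ be smooth and 1-Lipschitz, let $D=D_{e_0}$, and let $Z=(Y,A,-A)$. This list has $N+k$ knots. By Lemma 1 and (5),
$$\int\varphi\,d(\mu_X-\mu_{-X})=(N-1)!\;2^{2-k}\,t^k\,I_Z(D^k\varphi).\tag{6}$$

We claim that if $Z'$ is obtained from $Z$ by deleting $i\le k-1$ knots of $Y$, then
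$$|I_{Z'}(D^{k-i}\varphi)|\le\frac1{N!}\Big(\frac{2r}s\Big)^{k-1-i}.\tag{7}$$
The proof is by downward induction on $i$. For $i=k-1$, the list $Z'$ has $N+1$ knots and $|D\varphi|\le1$, so (7) holds.

Let $i\le k-2=2K'-1$. Call $v\in V$ *lost* if both of its knots $sv$ and $-sv$ were deleted. At most $K'-1$ vectors are lost. For each lost $e_j$ select $F_j$, and for each lost $v_u$ select one subset containing $u$. As this is a no-instance, some $u\in U$ lies in none of the selected subsets. Then $v_u$ is not lost, and neither is any $e_j$ with $u\in F_j$.

Since $e_0=\sum_{j:u\in F_j}e_j-v_u$, we can write $se_0$ as a signed sum of at most $r$ knots of $Y$ that remain in $Z'$. A copy of the origin in $Y$ also remains, because there were $k$ of them.

Put $\psi=D^{k-i-1}\varphi$. Then $I_{Z'}(D\psi)$ is $1/s$ times a signed sum of at most $r$ terms $I_{Z'}(D_w\psi)$. By (4), each term is a difference of two values $I_{Z''}(\psi)$, where $Z''$ is $Z'$ with one more knot of $Y$ deleted. The induction hypothesis now gives (7).

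Substituting (7) with $i=0$ into (6), and using duality, we obtain
$$d_e(\mu_X,\mu_{-X})\le\frac2N\,t^k\Big(\frac rs\Big)^{k-1}=\frac2N\le\frac12.$$
Lemma 2 completes the proof. $\square$

In a yes-instance, a hyperplane contains almost all of $Y$. A test function that varies across this hyperplane detects the change from $A$ to $-A$.

**Lemma 4.** *In a yes-instance, $d_e(P,-P)\ge H^{2(K'-K)-1}$.*

*Proof.* Let $J$ index a partition of $U$ with $|J|\le K$, and let $\ell(x)=x_0+\sum_{j\in J}x_j$. Then $\ell(v_u)=0$ for every $u$. So $\ell$ has value $s$ on $|J|$ knots of $Y$, value $-s$ on $|J|$ others, and value zero on the rest.

Consider the complex function $f=(1-\mathrm i\ell/t)^{-N}$. Since $|1-\mathrm i\ell/t|\ge1$, it is Lipschitz with constant $N\sqrt{K+1}/t$. With $a_j=\cos(2\pi j/k)$, equations (3) and (5) give
$$\begin{aligned}
\Big|\int f\,d(\mu_X-\mu_{-X})\Big|
&=\Big(1+\frac{s^2}{t^2}\Big)^{-|J|}\,\bigg|\frac1{\prod(1-\mathrm ia_j)}-\frac1{\prod(1+\mathrm ia_j)}\bigg|\\
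&=(1+r^2H^2)^{-|J|}\,\frac{2^{2-k}}{\prod(1+a_j^2)}\\
&\ge(2r^2H^2)^{-K}\,4^{1-k}.
\end{aligned}$$
Dividing by the Lipschitz constant, we get
$$d_e(\mu_X,\mu_{-X})\ge\frac{H^{2(K'-K)}}{(2r^2)^K\,4^{k-1}\,N\sqrt{K+1}}.$$
We have $2r^2\le N^2$, $2K\le k-3$ and $2k\le N-4$. So the denominator is at most $N^{2K+k+1}\le N^{N-1}\le H/2$. Lemma 2 completes the proof. $\square$

**Theorem 5.** *Fix $0<\varepsilon<1$. Given a dimension $d$ and a simplex $P\subset\mathbb R^d$ of volume one with longest edge length $\Delta>1$, it is NP-hard to distinguish $d_e(P,-P)\le1$ from $d_e(P,-P)\ge\Delta^{1-\varepsilon}$.*

*Proof.* Take $g\ge3/\varepsilon$ and $H=N^N$, and choose $\omega$ so that the volume is one. The construction takes polynomial time. Lemma 3 handles the no-instances. In a yes-instance, Lemmas 2 and 4 give $d_e(P,-P)\ge\Delta^\beta$, where
$$\beta=\frac{2(K'-K)-1}{k+1}=1-\frac{2K+3}{2gK+2}\ge1-\frac3g.\qquad\square$$

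In these instances $\Delta\ge N^N$. Applying the theorem with $\varepsilon/2$ therefore shows that both an additive error of $\Delta^{1-\varepsilon}$ and a factor of $\Delta^{1-\varepsilon}$ are NP-hard to achieve.

The hardness carries over to the $p$-Wasserstein distance $W_p$, in which the cost is $(\int|x-y|^pd\eta)^{1/p}$.

**Corollary 6.** *For fixed $p\ge1$ and $0<\varepsilon<1/p$, and with $d$ part of the input, it is NP-hard to approximate $W_p$ between two simplices of volume one within a factor $\Delta^{1/p-\varepsilon}$.*

*Proof.* The origin is a vertex of $P$, so no mass moves further than $2\Delta$. Hence $d_e\le W_p\le(2\Delta)^{1-1/p}d_e^{1/p}$. Theorem 5, applied with $\varepsilon/2$, gives a gap of at least $\Delta^{1/p-\varepsilon/2}/2$. $\square$

### 4.1 Running time analysis

The dimension of $P$ is linear in $|U|+q+K'$, which lets us prove an exponential lower bound. The Exponential Time Hypothesis (ETH) implies that 3-SAT cannot be solved in time subexponential in the number of variables plus the number of clauses [8].

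**Theorem 7.** *Fix $0<\varepsilon<1$, and let $F=2^{L^{1-\varepsilon}}$, where $L$ is the input length. Assuming ETH, no algorithm with running time $2^{o(d)}L^{O(1)}$ computes, for every simplex $P$ of volume one, a number $z$ with*
$$d_e(P,-P)/F-F\le z\le F\,d_e(P,-P)+F.$$

*Proof.* Given a 3-SAT formula, let $U$ contain its variables, its clauses, and two elements $(y,C,0)$ and $(y,C,1)$ for each occurrence of a variable $y$ in a clause $C$. We use two kinds of subsets:

- For each variable $y$ and bit $b$, the set consisting of $y$ and all elements $(y,C,b)$.
- For each clause $C$ and each satisfying assignment $\beta$ of its variables, the set consisting of $C$ and the elements $(y,C,1-\beta(y))$.

Let $K$ be the number of variables plus the number of clauses, and let $K'=K+1$. A cover by at most $K$ subsets must use exactly one for each variable and one for each clause. Such a choice is a cover exactly when the chosen values agree, and it is then a partition. So satisfiable formulas give yes-instances, and the others give no-instances. Moreover, $N=O(K)$.

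Take an integer $c>3/\varepsilon$, let $H=2^{N^c}$, and make the volume one. Then $L=O(N^{c+3})$. Since $(c+3)(1-\varepsilon)<c$, we have $H>3F^2$ for large $N$. In a no-instance $z\le2F$, and in a yes-instance $z\ge H/F-F>2F$. The algorithm would therefore decide satisfiability in $2^{o(K)}$ time. $\square$

So under ETH, the guarantee of [10] cannot be achieved in time polynomial in $d$ and the number of input bits. Without the additive term, even short edges do not help.

**Corollary 8.** *Fix $c\ge1$. Consider two sets of two simplices in $\mathbb R^d$, each of total volume one, with $\Delta=O(d)$. It is NP-hard to approximate their EMD within a factor $2^{d^c}$. Assuming ETH, this cannot be done in $2^{o(d)}L^{O(1)}$ time.*

*Proof.* Use the previous construction with $H=2^{N^{\lceil c\rceil+1}}$, and let $\rho=H^{-k-1}$. Let $Q$ be the simplex with vertices $0,(1-\rho^d)e_1,2e_2,\dots,de_d$, translated away from the unit ball. It has volume $1-\rho^d$. Common mass cancels in the dual formula, so
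$$d_e(\{\rho P,Q\},\{-\rho P,Q\})=\rho^{d+1}d_e(P,-P).$$
The gap of $H$ between the two cases is preserved. $\square$

## 5 Vertices to vertices

We now show that flatness is the only obstacle to a polynomial approximation factor for two simplices. Let $P$ and $S$ be simplices in $\mathbb R^d$, with $d\ge2$ and $N=d+1$. Let $\mathrm{match}(P,S)$ be the minimum average distance in a perfect matching between their vertices. An assignment algorithm approximates it to any constant factor in polynomial time.

**Lemma 9.** *If $P$ has aspect ratio $\kappa$, then $d_e(P,S)\le\mathrm{match}(P,S)\le d^{O(1)}\kappa\,d_e(P,S)$.*

*Proof.* The first inequality is (1). For the second, we use barycentric coordinates with respect to $P$, with the maximum norm. The vertices of $P$ become $e_1,\dots,e_N$, and those of $S$ become points $z_1,\dots,z_N$ whose coordinates sum to one.

Let $\Delta$ be the longest edge length of $P$. The change of coordinates is $(\kappa/\Delta)$-Lipschitz, and its inverse is $N\Delta$-Lipschitz. So the EMD in the new coordinates is at most $W=\kappa\,d_e(P,S)/\Delta$. It suffices to order the $z_j$ such that $\|z_j-e_j\|_\infty\le N^{O(1)}W$.

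The function $g_j=N((N+1)\lambda_j-1)$ satisfies $|g_j|\le N^2$ and $\mathbb E[\lambda_ig_j]=\delta_{ij}$. Hence $z_j=\mathbb E[g_j\sum_i\lambda_iz_i]$, and so $\|z_j\|_\infty\le N^2(1+W)$. This proves the claim when $W\ge N^{-c}$, for a constant $c$ chosen below.

Assume that $W<N^{-c}$. All coordinates are then at most $2N^2$ in absolute value, so the moments of degree at most four of the two simplices differ by $N^{O(1)}W$. We have
$$\log G_X(z)=\sum_{i\ge1}\frac{z^i}i\sum_j\ell(x_j)^i.$$
Together with (2), this expresses the first four power sums of the values $\ell(x_j)$ as polynomials in those moments, with coefficients of size $N^{O(1)}$. By polarisation, every monomial $f$ of degree at most four satisfies
$$\Big|\sum_jf(z_j)-\sum_jf(e_j)\Big|\le\gamma:=N^{c_0}W,\tag{8}$$
where $c_0$ is an absolute constant that does not depend on $c$.

Applying (8) to the terms of $x_i^2(1-x_i)^2$ gives $\sum_jz_{ji}^2(1-z_{ji})^2\le4\gamma$. So every entry $z_{ji}$ is within $4\sqrt\gamma$ of zero or one. Choose $c$ such that $4\sqrt\gamma\le1/(8N)$. The rows of the matrix $(z_{ji})$ sum to one, and by (8) its columns sum to within $\gamma$ of one. Rounding it therefore gives a permutation matrix, which we may take to be the identity.

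Let $\xi\le1/(8N)$ be the largest absolute value of an off-diagonal entry. For $i\ne l$, equation (8) with $f=x_i^2x_l$ gives $|\sum_jz_{ji}^2z_{jl}|\le\gamma$. Each term with $j\ne i$ has absolute value at most $2\xi^2$, and $z_{ii}^2\ge1/2$. It follows that
$$\xi\le2\gamma+4N\xi^2\le2\gamma+\xi/2,$$
so $\xi\le4\gamma$. The diagonal entries are within $N\xi$ of one, which proves the claim. $\square$

**Theorem 10.** *The EMD between two simplices in $\mathbb R^d$, the larger of whose aspect ratios is $\kappa$, has a polynomial-time $d^{O(1)}\kappa$-approximation. For all fixed $c>0$ and $0<\varepsilon<1$, and with $d$ part of the input, a $d^c\kappa^{1-\varepsilon}$-approximation is NP-hard.*

*Proof.* The first part is Lemma 9. For the second, use the construction of Section 4 with $g\ge6/\varepsilon$, $H=N^N$ and $\omega=1/8$. The distance is at most one in a no-instance. In a yes-instance it is at least $H^{(k+2)\beta}$, where
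$$\beta=1-\frac{2K+4}{2gK+3}\ge1-\frac\varepsilon2.$$
Since $\kappa\le H^{k+2}$, this exceeds $d^c\kappa^{1-\varepsilon}$ for large $N$. $\square$

## 6 Simplices to simplices in fixed dimension

We now fix $d\ge2$ and an approximation factor $C\ge1$. Constants in this section may depend on both.

A plan has *$T$ pieces* if it is the sum of a part that moves no mass and $T$ measures on $\mathbb R^d\times\mathbb R^d$, each of one of the following types.

- A *product piece* is the product of two arbitrary measures.
- A *convex piece* is any measure whose two marginals are each uniform on a convex body.

Spreading mass evenly between the contents of two cells, as in [10], gives a product piece. An invertible affine map on a convex cell gives a convex piece.

Our instance consists of $N$ families of parallel slabs, which alternately belong to $P$ and $S$. Each family on its own asks for mass to move back and forth across its slabs. An optimal plan saves a factor of order $\sqrt N$ by letting these movements cancel. We show that large pieces cannot exploit this cancellation.

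Let $N=\lceil16\pi d(d+1)C\rceil^2$ and $A=N^d$. For $j=1,\dots,N$, let $u_j=(A,j,j^2,\dots,j^{d-1})$. Any $d$ of these vectors are linearly independent, and $A\le|u_j|\le2A$.

Take an integer $M\ge1$ and a width $0<\theta\le1/4$, and put $t_j(x)=M\,u_j\cdot x$. Let $g^+(t)$ be $1/\theta$ if $t$ is within $\theta/2$ of an integer, and zero otherwise. Let $g^-(t)=g^+(t-1/2)$. On a translate $Q$ of the unit cube, define $\mu$ and $\nu$ by the densities
$$\frac1N\sum_jg^+(t_j)\qquad\text{and}\qquad\frac1N\sum_jg^-(t_j).$$
For $x$ uniform in $Q$, the values $t_j(x)\bmod1$ are uniform and pairwise independent, because the $u_j$ are pairwise linearly independent integer vectors. In particular, $\mu$ and $\nu$ have mass one.

**Lemma 11.** *The cube $Q$ can be chosen such that $C\,d_e(\mu,\nu)\le\dfrac1{32\pi dMA}$.*

*Proof.* Let $G$ be the antiderivative of $g^+-g^-$ with $G(0)=0$. It is periodic, has mean zero, and satisfies $|G|\le1/2$. The periodic vector field
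$$v=\frac1N\sum_jG(t_j)\,\frac{u_j}{M|u_j|^2}$$
has the density of $\mu-\nu$ as its divergence. Its terms are orthogonal in $L^2(Q)$, so
$$\int_Q|v|\le\Big(\int_Q|v|^2\Big)^{1/2}\le\sigma:=\frac1{2MA\sqrt N}.$$
By averaging over translations, we can choose $Q$ such that the integrals of $|v|$ over its $d$ lower facets sum to at most $d\sigma$.

Let $\varphi$ be smooth and 1-Lipschitz. At corresponding points of opposite facets, $v$ has the same value and $\varphi$ differs by at most one. The divergence theorem therefore gives $\int\varphi\,d(\mu-\nu)\le\sigma+d\sigma$. The lemma follows from duality and the choice of $N$. $\square$

**Lemma 12.** *Every plan between $\mu$ and $\nu$ with cost at most $\dfrac1{16\pi dMA}$ has $\Omega(M^d)$ pieces. The implied constant does not depend on $\theta$.*

*Proof.* Let $\Phi=\sum_j\cos(2\pi t_j)$. Define the *gain* of a piece $\eta$ as $\int(\Phi(x)-\Phi(y))\,d\eta$. Mass that does not move has no gain. By pairwise independence, the total gain is
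$$\int\Phi\,d(\mu-\nu)=\int_0^1(g^+-g^-)(t)\cos(2\pi t)\,dt\ge2\cos(\pi\theta)\ge1.$$

Fix an integer $R\ge8N$ such that $|x|\le R$ whenever $|u_j\cdot x|\le3Nd$ holds for $d$ different indices $j$. Both densities have period $1/M$ in each coordinate. So a set of diameter at most $R/M$ has mass at most $(R/M)^d$ under either measure.

Call a piece *light* if its mass $w$ is at most $2(R/M)^d$, and *heavy* otherwise. Every piece has gain at most $2Nw$, so a light piece has gain at most $4N(R/M)^d$. We claim that a heavy piece of mass $w$ and cost $c$ has gain at most
$$8\pi dMA\,c+w/4.\tag{9}$$

First consider a product piece. For each target point, at least half of the source mass is further away than $R/(2M)$. Hence $c\ge wR/(4M)\ge2Nw/M$, and the gain is at most $Mc$.

Now consider a convex piece. Call $j$ *narrow* for one of its two bodies if the range of $t_j$ on that body has length at most $3Nd$. A body with $d$ narrow indices has diameter at most $R/M$, which would make the piece light. So fewer than $2d$ indices are narrow for either body. Each function $\cos(2\pi t_j)$ is $4\pi MA$-Lipschitz, so these indices contribute at most $8\pi dMA\,c$ to the gain.

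For any other index, consider one of the two bodies, and let $b>3Nd$ be the length of the range of $t_j$ on it. By the Brunn–Minkowski inequality, the density of $t_j$ has a concave $(d-1)$th root on this range. The density is therefore unimodal and at most $d/b$, so its total variation is at most $2d/b$. Integration by parts shows that the mean of $\cos(2\pi t_j)$ on the body has absolute value at most $d/(\pi b)\le1/(8N)$. Summing over these indices and both bodies gives at most $w/4$. This proves (9).

If the plan has $T$ pieces, summing the gains gives
$$1\le\tfrac12+\tfrac14+4NT(R/M)^d.$$
Hence $T\ge M^d/(16NR^d)$. $\square$

**Theorem 13.** *For fixed $d\ge2$ and $C\ge1$ there is a constant $c>0$ with the following property. Let $n$ be an integer, $\Delta\ge\sqrt d$ and $\alpha\ge0$, with $\min(n,\Delta/\alpha)\ge1/c$. Then there are sets $P$ and $S$ in $\mathbb R^d$, each consisting of $n$ possibly overlapping simplices of total volume one and with edge lengths at most $\Delta$, such that every plan of cost at most $C\,d_e(P,S)+\alpha$ has at least $c\min(n,\Delta/\alpha)^d$ pieces.*

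Here $\Delta/0$ is read as infinity.

*Proof.* Scale the construction by $s=\Delta/\sqrt d$, and take $\theta=1/(Ns^d)$. The slabs of each measure then have total volume $N\theta s^d=1$, and they lie in a cube of diameter $\Delta$.

There are $O(M)$ slabs, and each meets the cube in a polytope with at most $2d+2$ facets. So each measure is given by at most $c_1M$ simplices, for a constant $c_1$. Choose
$$M=\Big\lfloor\min\Big(\frac n{c_1},\ \frac s{32\pi dA\alpha}\Big)\Big\rfloor.$$
This is at least one if $c$ is small enough. Subdivide simplices until each set has exactly $n$.

By Lemma 11, $C\,d_e(P,S)+\alpha\le s/(16\pi dMA)$. Lemma 12 then gives $\Omega(M^d)$ pieces. $\square$

### 6.1 Running time analysis

An algorithm needs at least one step for each piece that it lists. Applying Theorem 13 with $(\Delta,\alpha)=(\sqrt d,0)$ and with $(\Delta,\alpha)=(n,O(1))$ gives the following.

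**Corollary 14.** *Fix $d\ge2$. Consider an algorithm that, for two sets of $n$ possibly overlapping simplices of total volume one, lists the convex or product pieces of a plan within a constant factor and a constant additive term of optimal.*

1. *If its additive term is zero, it needs $\Omega(n^d)$ time, even when $\Delta\le\sqrt d$.*
2. *If its running time has a bound that is independent of $\Delta$, that bound is $\Omega(n^d)$.*

We compare this with [10], for two sets of size $n$ and fixed $d$ and $\varepsilon$. The additive term there is $O(n^{-2/d})$, and the stated running time is $n^{1+2/d}\Delta^d$ up to logarithmic factors. For this additive term and $\Delta=\sqrt d$, Theorem 13 requires $\Omega(n^2)$ pieces. The stated bound therefore cannot hold for $d\ge3$.

The difference comes from the cell count, where a cube of side $\Delta$ is charged $\Delta^d/h$ cells of side $h$ rather than $(\Delta/h)^d$. To recount, note that the smallest cells have side $h=\Theta(n^{-2/d})$. For $\Delta\ge1$, a simplex of volume $V$ meets $O(V/h^d+(\Delta/h)^{d-1})$ of them. This gives $O(n^{3-2/d}\Delta^{d-1})$ cells in total.

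For $d\ge3$ and $\Delta=n^{1-2/d}$, both this count and our lower bound are $\Theta(n^d)$. So the size of the subdivision in [10] is optimal for those parameters. Moreover, $3-2/d<d$ when $d\ge3$. By Corollary 14, avoiding either the additive term or the dependence on $\Delta$ must then raise the exponent of $n$ above that of the corrected count.

## 7 Conclusion

We have shown that when the dimension is part of the input, the EMD between a simplex and its reflection is NP-hard to approximate within $\Delta^{1-\varepsilon}$, additively or multiplicatively. In terms of the aspect ratio, the best factor achievable in polynomial time has exponent exactly one, unless P = NP. In fixed dimension, a plan made of convex or product pieces can need $\Omega(n^d)$ of them once the additive term or the dependence on $\Delta$ is removed.

Our bounds do not exclude a $(1+\varepsilon)$-approximation in $n^{O(d)}$ time, and the bound of Section 6 does not apply to algorithms that report only the distance. Two questions remain. Can the distance alone be approximated within a constant factor in $f(d)\,L^{O(1)}$ time, for some function $f$? And does the EMD between two simplices of polynomial aspect ratio have a constant-factor approximation in polynomial time?
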